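# On the Convexity Threshold of Random Quadratic Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the radius at which the image of a ball under a Gaussian quadratic transformation from $\mathbb R^n$ to $\mathbb R^m$ stops being convex. For $1\ll m\ll n$ there is a sharp threshold at $\big(3n/(16\,m\log(n/m))\big)^{1/6}$, whereas Polyak's principle gives at most $1/4+o(1)$, even with the exact Lipschitz constant. The convexity half holds for every linear part, with the radius multiplied by its smallest singular value.

## 1 Introduction

Consider the transformation $f=(f_1,\dots,f_m)$ of $\mathbb R^n$ given by
$$f_i(x)=\tfrac12x^TA_ix+a_i^Tx,\qquad A_i=A_i^T,$$
and the image of a ball,
$$F_m(\epsilon)=\{f(x):\|x\|\le\epsilon\}\subseteq\mathbb R^m .$$
We ask how large $\epsilon$ can be before this set loses convexity.

Dines [8] showed in 1941 that two quadratic forms have a convex joint range. Brickman [4] treated the sphere in 1961, and Polyak [15] treated definite triples in 1998. For general $m$, Ramana and Goldman [17] proved that recognizing convexity of the range is NP-hard. In 2001 Polyak found a local statement valid for all $m$.

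**Theorem 1** ([16]). *Let $J=[a_1\ \dots\ a_m]$, $\nu=\sqrt{\lambda_{\min}(J^TJ)}$ and $L_f=\max_{\|y\|=1}\|[A_1y\ \dots\ A_my]\|$. Then $F_m(\epsilon)$ is convex for $\epsilon<\nu/(2L_f)$.*

Xia [20] gave several computable upper bounds for $L_f$, and observed in examples that convexity persists beyond the resulting radii. Dymarsky [9] expressed the largest radius of stable convexity as a nonconvex minimum over all directions in $\mathbb R^m$. Numerical methods for such minima appear in [10]. These works leave open the size of the true radius for a typical map.

For random data, Burer and Ye [5] and Wang and Kılınç-Karzan [19] proved exactness of the semidefinite relaxation for a given objective. Fyodorov and Le Doussal [12] and Dembo and Zeitouni [7] studied a single Gaussian quadratic function on a sphere. The scale $n^{1/6}$ already appears in [12], in the count of critical points. Convexity of $F_m(\epsilon)$ concerns all combinations of the $f_i$ at once, and it turns out to be decided by very rare ones.

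In this paper $A_1,\dots,A_m$ are independent GOE matrices. That is, the entries on and above the diagonal are independent centered Gaussians, of variance $2/n$ on the diagonal and $1/n$ off it. We assume throughout that
$$m\to\infty,\qquad m/n\to0,$$
both arbitrarily slowly, and we put
$$\epsilon_{n,m}=\left(\frac{3n}{16\,m\log(n/m)}\right)^{1/6}.$$
Theorem 2 shows that, for every $J$, the factor $1/(2L_f)\le 1/4+o(1)$ in Theorem 1 can be replaced with high probability by $(1-o(1))\epsilon_{n,m}$, which tends to infinity. Theorem 3 shows that for Gaussian $J$ this is sharp, including the constant, and that convexity never returns at larger radii.

Section 2 proves the two theorems. Section 3 compares them with the earlier bounds and applies them to semidefinite relaxation. Section 4 lists what remains open.

We write $A(c)=\sum_ic_iA_i$. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $M^+$ denote the Euclidean or spectral norm, the Frobenius norm and the pseudoinverse. For a random variable, $\|\cdot\|_{2k}$ is the $L^{2k}$ norm. Constants $C,c_0>0$ may change from line to line.

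## 2 Main Results

### 2.1 Reduction to the trust-region subproblem

For $a\in\mathbb R^n$, a symmetric matrix $B$ and $r>0$, let
$$h(r)=\max\{2a^Tx+x^TBx:\|x\|^2\le r\}.$$
A feasible $x$ is optimal if and only if there is $\mu\ge\max(\lambda_1(B),0)$ with $(\mu I-B)x=a$ and $\mu(\|x\|^2-r)=0$; see [14]. In that case, for all $y$,
$$2a^Ty+y^TBy=h(r)+\mu(\|y\|^2-r)-(y-x)^T(\mu I-B)(y-x).\tag{1}$$

The next lemma is a version of the criteria of [9,10].

**Lemma 1.** *Fix $A_1,\dots,A_m$.*

*(i) If $c^Tf$ has a unique maximizer on $\{\|x\|\le\epsilon\}$ for every unit vector $c$, then $F_m(\epsilon)$ is convex.*

*(ii) The following holds for Lebesgue almost every $J$. Suppose that for some $c$ the eigenvalue $\lambda=\lambda_1(A(c))$ is positive and simple, and that $(\lambda I-A(c))x_0=Jc$. Then $F_m(\epsilon)$ is nonconvex for every $\epsilon>\|x_0\|$.*

*Proof.* (i) The maximizer $x(c)$ is continuous in $c$. Extend it to the unit ball of $\mathbb R^m$ by $x(tc)=tx(c)$. If $y\in\operatorname{conv}F_m(\epsilon)$, then $c^T(f(x(c))-y)\ge0$ on the unit sphere. By Brouwer's theorem, $f(x(\cdot))-y$ has a zero in the ball.

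(ii) Cover the set where $\lambda_1(A(c))$ is simple by countably many open sets, each carrying a smooth unit top eigenvector $v(c)$. The function $\psi(c)=v(c)^TJc$ has nonzero derivative with respect to $J$. By the parametric Sard theorem, for almost every $J$ we have $\nabla\psi\ne0$ at all zeros of $\psi$.

At the given $c$ we have $\psi(c)=0$, and we may assume $x_0\perp v$. By (1), the maximizers of $c^Tf$ are exactly $x_\pm=x_0\pm tv$, where $t=(\epsilon^2-\|x_0\|^2)^{1/2}$. Since $\partial v/\partial c_i=(\lambda I-A(c))^+A_iv$,
$$f_i(x_+)-f_i(x_-)=2t\,v^T(a_i+A_ix_0)=2t\,\partial\psi/\partial c_i .$$
So a supporting hyperplane meets $F_m(\epsilon)$ in exactly two points. $\square$

### 2.2 Estimates at the spectral edge

Fix $\kappa>0$ and set
$$s=(\kappa\epsilon_{n,m})^2,\qquad p=\frac1{2s},\qquad K=np^3=\tfrac23\kappa^{-6}m\log(n/m).$$
Then
$$p\to0,\qquad \frac K{\log n}\to\infty,\qquad \frac m2\log\frac1p=\Big(\frac{\kappa^6}4+o(1)\Big)K.\tag{2}$$
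Call an event *negligible* if its probability is $O(e^{-CK})$ for every fixed $C$.

The proofs make the following balance precise. A given direction $c$ comes close to having two maximizers at radius $\sqrt s$ with probability about $e^{-K/4}$. Directions decorrelate at angle $\sqrt p$, so there are about $p^{-m/2}$ independent trials. By (2), the two effects cancel at $\kappa=1$.

For a GOE matrix $B$, put $G(z)=(zI-B)^{-1}$, $g(z)=n^{-1}\operatorname{tr}G(z)$, and
$$u_k=\frac{2-\lambda_k(B)}{p^2},\qquad \omega_n=\frac1K\sum_k\delta_{u_k},\qquad \omega(du)=\frac{\sqrt u}\pi1_{u>0}\,du .$$
The Poisson integral of $\omega$ is
$$\int\frac{\tau\,\omega(du)}{(d+u)^2+\tau^2}=\operatorname{Im}\sqrt{d+i\tau}\qquad(\tau>0).$$
If $0<d<1$ and $\tau=2\sqrt{1-d}$, then $\sqrt{d+i\tau}=1+i\sqrt{1-d}$. For these values, the last formula and its integral over $(0,\tau)$ give
$$\int\frac{\omega(du)}{(d+u)^2+\tau^2}=\frac12,\qquad \frac12\int\log\Big(1+\frac{\tau^2}{(d+u)^2}\Big)\omega(du)-\frac{\tau^2}4=\frac23d^{3/2}-d+\frac13.\tag{3}$$

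Let $H$ run over an orthonormal basis of the symmetric matrices, and let $\partial_H$ be the derivative with respect to $B$ in direction $H$. We use Gaussian integration by parts together with an algebraic identity:
$$\mathbb E\operatorname{tr}(BM)=\frac2n\sum_H\mathbb E\operatorname{tr}(H\,\partial_HM),\qquad \sum_HHMH=\tfrac12\big(M^T+(\operatorname{tr}M)I\big).\tag{4}$$
We also have $|\sum_H\operatorname{tr}(HM)\operatorname{tr}(HM')|\le\|M\|_F\|M'\|_F$.

**Lemma 2.** *Fix $\eta>0$, $d>0$ and $\zeta$ with $\operatorname{Im}\zeta>0$.*

*(a) $\mathbb P\big(|g(2+p^2\zeta)-1+p\sqrt\zeta|>\eta p\big)\le e^{-c_0K^2}$ for large $n$.*

*(b) If $\varphi$ is continuous and $(1+u^2)\varphi(u)$ is bounded, the event $|\int\varphi\,d\omega_n-\int\varphi\,d\omega|>\eta$ is negligible.*

*(c) $\mathbb P(\lambda_1\ge2+dp^2)\le\exp\big(-(\tfrac23d^{3/2}-o(1))K\big)$.*

*(d) Write $\mu=2+dp^2=\gamma+\gamma^{-1}$ with $\gamma>1$. Then, in probability,*
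$$g(\mu)=1-p\sqrt d+o(p),\qquad \log\det(\mu I-B)=n\Big(\log\gamma+\frac1{2\gamma^2}\Big)+o(K).$$

*Proof.* We first derive a form of the local law of Bourgade, Mody and Pain [3], by their method. Let $z=2+p^2\zeta+it$ with $t\ge0$, and put
$$y=\operatorname{Im}z,\quad \vartheta=|z^2-4|^{1/2},\quad N=n\vartheta y\ge c_0K,\quad \Lambda=g^2-zg+1,\quad X=|\Lambda|/\vartheta^2 .$$
Applying (4) to $M=G\Psi$ with $\Psi=\Lambda^{k-1}\bar\Lambda^k$ gives
$$-\mathbb E|\Lambda|^{2k}=n^{-2}\,\mathbb E[\Psi\operatorname{tr}G^2]+2n^{-2}\,\mathbb E\sum_H\operatorname{tr}(HG)\,\partial_H\Psi .$$
Here $\partial_H\Lambda=(2g-z)\operatorname{tr}(HG^2)/n$ and $\|G\|\le1/y$. Moreover
$$\|G\|_F^2=\frac{n|\operatorname{Im}g|}y\le\frac{n|2g-z|}{2y},\qquad |2g-z|^2=|z^2-4+4\Lambda|\le\vartheta^2(1+4X).$$
By Hölder's inequality, $x=\|X\|_{2k}$ satisfies
$$x^2\le\frac{x\sqrt{1+4x}}{2N}+\frac{2k(1+4x)}{N^2}.$$
Hence $x\le C\sqrt k/N$ for $k\le K^2$.

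Now $\Lambda=(g-g_+)(g-g_-)$ with $g_\pm=\frac12(z\pm\sqrt{z-2}\sqrt{z+2})$, and $g_-$ is the Stieltjes transform of the semicircle law. Since $\operatorname{Im}g<0$ and $\operatorname{Im}g_+\ge c_0\vartheta$, we obtain, uniformly in $t\ge0$,
$$\|g-g_-\|_{2k}\le\frac{C\sqrt k}{ny}\qquad(1\le k\le K^2).\tag{5}$$

(a) At $t=0$ we have $g_-=1-p\sqrt\zeta+O(p^2)$. Apply (5) and Markov's inequality, with $k$ a small multiple of $K^2$.

(b) The Poisson integral of $\omega_n$ at $\zeta$ equals $-\operatorname{Im}g(2+p^2\zeta)/p$. Suppose the Poisson integrals of a sequence of measures converge to that of $\omega$ on a countable dense set containing $i$. By the continuity theorem for Herglotz functions, the measures divided by $1+u^2$ converge vaguely. They also converge weakly, because the value at $i$ is their total mass. So, for given $\varphi$ and $\eta$, closeness at finitely many points $\zeta$ suffices, and (a) applies.

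(c) Let $x_n^{(\beta)}$ be the largest of $n$ points with density proportional to $\prod_i e^{-\beta x_i^2/4}\prod_{i<j}|x_i-x_j|^\beta$. Thus $x_n^{(1)}$ has the law of $\sqrt n\lambda_1$. By [2, Theorem 1.1(i)],
$$\mathbb P\big(x_n^{(2)}\ge2\sqrt n+tn^{-1/6}\big)\le e^{-(4/3-o(1))t^{3/2}}\qquad(t\to\infty,\ t=o(n^{2/3})).$$
By [11], $x_n^{(2)}$ has the law of the second largest point in the union of independent $\beta=1$ ensembles of sizes $n$ and $n+1$. By interlacing, $x^{(1)}_{n+1}$ stochastically dominates $x^{(1)}_n$. Hence $\mathbb P(x_n^{(1)}\ge y)^2\le\mathbb P(x_n^{(2)}\ge y)$. Take $t=dp^2n^{2/3}$.

(d) Take $\zeta=d+i\eta$ and compare $\log|\det(zI-B)|$ with its semicircle value. At $t=n$ the difference is $O(1+\|B\|)$. Integrating (5) over $0\le t\le n$ shows that at $t=0$ it is $O(\log n)=o(K)$ in probability.

By (b) and (c), $\sum_k(\mu-\lambda_k)^{-2}\le CK/p^4$ with probability $1-o(1)$, where $C$ depends only on $d$. So moving from $\mu+i\eta p^2$ to $\mu$ changes $g$ by at most $C\eta p$ and the log-determinant by at most $C\eta^2K$. The same holds for the semicircle law, whose logarithmic potential at $\mu$ is $\log\gamma+1/(2\gamma^2)$. Let $\eta\to0$. $\square$

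The next lemma says that edge eigenvectors decorrelate. Two-resolvent estimates are used for this purpose in [1,6]. We need one with a negligible exceptional event.

**Lemma 3.** *Fix $0<\alpha<1$. Let $B'=\rho B+\sqrt{1-\rho^2}\,B''$, where $B,B''$ are independent GOE matrices and $1-\rho^2\ge p^{1-\alpha}$. Put $Y=p^4\big(p^4I+(2I-B)^2\big)^{-1}$ and define $Y'$ likewise from $B'$. Then the event $\operatorname{tr}(YY')>Kp^{\alpha/4}$ is negligible, uniformly in $\rho$.*

*Proof.* Let $z=2+ip^2$ and $G=(zI-B)^{-1}$. Let $G'=(z'I-B')^{-1}$ with $z'\in\{z,\bar z\}$, and let $g,g'$ be the normalized traces. Since $Y=-p^2\operatorname{Im}G$, it suffices to prove, for both choices of $z'$, that $X=n^{-1}\operatorname{tr}(GG')$ satisfies $|X|\le p^{\alpha/4-1}$ outside a negligible event.

Formula (4) remains valid if $\partial_H$ moves $(B,B')$ in direction $(H,\rho H)$. With $M=GG'\Psi$, $\Psi=X^{k-1}\bar X^k$ and $k=\lceil K\rceil$, it gives
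$$\mathbb E\big[(z-g-\rho g')|X|^{2k}\big]=\mathbb E\Big[\Big(g'+\frac{\operatorname{tr}G^2G'+\rho\operatorname{tr}GG'^2}{n^2}\Big)\Psi\Big]+\frac2{n^2}\mathbb E\sum_H\operatorname{tr}(HGG')\,\partial_H\Psi,$$
where $\partial_HX=n^{-1}\operatorname{tr}\big(H(GG'G+\rho G'GG')\big)$.

Let $\Omega=\{|g-1|\le2p,\ |g'-1|\le2p\}$. All integrands are at most $n^{Ck}$ in modulus. So by Lemma 2(a) and (2), the complement of $\Omega$ contributes at most $1$ in total.

On $\Omega$, both resolvents have norm at most $p^{-2}$ and squared Frobenius norm at most $2n/p$. Consequently, for large $n$:

- $\operatorname{Re}(z-g-\rho g')\ge1-\rho-4p\ge p^{1-\alpha}/3$;
- the coefficient of $\Psi$ has modulus at most $1+2p+4/K\le2$;
- the last term is bounded pointwise by $16k(K^2p)^{-1}|X|^{2k-2}\le p^{-1}|X|^{2k-2}$.

Thus $x=\|X1_\Omega\|_{2k}$ satisfies
$$\tfrac13p^{1-\alpha}x^{2k}\le2x^{2k-1}+p^{-1}x^{2k-2}+1,$$
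which gives $x\le12p^{\alpha/2-1}$. By Markov's inequality, $|X|1_\Omega>p^{\alpha/4-1}$ has probability at most $(12p^{\alpha/4})^{2k}$. $\square$

### 2.3 Convexity below the threshold

**Lemma 4.** *Let $a$ be uniform on the unit sphere and independent of the GOE matrix $B$. If $1/\eta\ge8$ is a fixed integer, then*
$$\mathbb P\Big(\big\|\big((\lambda_1+\eta p^2)I-B\big)^{-1}a\big\|^2\le s\Big)\le\exp\big(-(\tfrac14-2\eta-o(1))K\big).\tag{6}$$

*Proof.* A standard Gaussian vector $\xi$ satisfies $\|\xi\|^2\le n$ with probability at least $1/2$, independently of its direction. At the cost of a factor $2$ we may therefore take $a=\xi/\sqrt n$. Let $\xi_k$ be the coordinates of $\xi$ in an eigenbasis of $B$.

The event $\lambda_1\le2-\eta p^2$ is negligible by Lemma 2(b). Outside it, let $d\ge\eta$ be the least multiple of $\eta$ with $2+dp^2\ge\lambda_1+\eta p^2$. The event in (6) implies
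$$\lambda_1>2+(d-2\eta)p^2,\qquad \sum_k\frac{\xi_k^2}{(d+u_k)^2}\le\frac K2 .\tag{7}$$
Lemma 2(c) disposes of the case $d\ge1$.

Fix one of the finitely many values $d<1$, and let $\tau=2\sqrt{1-d}$. Given $B$, Chernoff's bound shows that the second event in (7) has probability at most
$$e^{\tau^2K/4}\prod_k\Big(1+\frac{\tau^2}{(d+u_k)^2}\Big)^{-1/2}.$$
Apply Lemma 2(b) to $\varphi(u)=\log\big(1+\tau^2/\max(|d+u|,d)^2\big)$ and use (3). Outside a negligible event, this bound is at most $\exp(-(\frac23d^{3/2}-d+\frac13-o(1))K)$.

By Lemma 2(c), the first event in (7) has probability at most $\exp(-(\frac23d^{3/2}-2\eta-o(1))K)$. Finally,
$$\tfrac43d^{3/2}-d+\tfrac13\ge\tfrac14,$$
with equality at $d=1/4$. $\square$

**Theorem 2.** *Let $A_1,\dots,A_m$ be independent GOE matrices, with $m\to\infty$ and $m/n\to0$. Let $J$ be any deterministic $n\times m$ matrix with smallest singular value $\nu>0$, and fix $0<\delta<1$. With probability tending to $1$, uniformly in $J$, the set $F_m(\epsilon)$ is convex for all*
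$$\epsilon\le(1-\delta)\,\nu\,\epsilon_{n,m}.$$

*Proof.* Choose $\kappa<1$, and $\eta$ as in Lemma 4, so that $\kappa\sqrt{1-\eta}\ge1-\delta$ and $\kappa^6/4<1/4-2\eta$. Define
$$D(a,B)=\frac{h(s)-h((1-\eta)s)}{\eta s}-\lambda_1(B).$$
This function has three properties.

First, $D=0$ if the maximizer defining $h(r)$ is not unique for some $r\le(1-\eta)s$. Indeed, (1) then forces $\mu=\lambda_1$. Moving along a top eigenvector gives $h(r')=h(r)+\lambda_1(r'-r)$ for all $r'\ge r$.

Second, $D\le\eta p^2$ implies the event in (6). Indeed, (1) with $r=s$ gives $h((1-\eta)s)\le h(s)-\mu\eta s$. Hence $\lambda_1\le\mu\le\lambda_1+\eta p^2$, while $a=(\mu I-B)x$ with $\|x\|^2\le s$.

Third, for $s\ge1$ the function $D$ is $(4/\eta)$-Lipschitz in $a$ and in $B$. This holds because $h(r)$ is $2\sqrt r$-Lipschitz in $a$ and $r$-Lipschitz in $B$.

By orthogonal invariance we may replace $J$ by $UJ$, where $U$ is an independent Haar orthogonal matrix. Put
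$$T=\{(c,Jc/\|Jc\|):\|c\|=1\},\qquad \Delta(c,b)=D(Ub,A(c)).$$
Rescaling $x$ by $\|Jc\|\ge\nu$ turns the maximization of $c^Tf$ at radius $\epsilon$ into the problem with data $(Ub,A(c))$ at radius at most $\epsilon/\nu$. By the first property and Lemma 1(i), it suffices to show that $\Delta>0$ on $T$.

*Covering $T$.* Each point of $T$ lies in one of the $m$-dimensional spaces $V_t=\{(c,Jc/t):c\in\mathbb R^m\}$, $t>0$. If $Jv_j=\sigma_jv_j'$ is a singular value decomposition, then $V_t$ has the orthonormal basis $(\cos\phi_j\,v_j,\ \sin\phi_j\,v_j')$, where $\tan\phi_j=\sigma_j/t$. Each $\phi_j\in(0,\pi/2)$ is monotone in $t$. So $Cm/\theta$ of these spaces approximate all the others within $\theta$. Hence, for $\theta\le1$, the set $T$ has a $\theta$-net of size at most $(C/\theta)^{m+1}$, whatever $J$ is.

*Increments.* We use the Maurey–Pisier rotation argument. Let $c_t$ move along a great circle at unit speed. Then $A(\dot c_t)$ is a GOE matrix independent of $A(c_t)$ and $U$. Similarly, if $b_t$ moves along a great circle, then $U\dot b_t$ is uniform on the unit sphere of $(Ub_t)^\perp$, given $Ub_t$ and the $A_i$. In both cases the derivative of $\Delta$ has subgaussian norm at most $C/(\eta\sqrt n)$, by the third property. (One may first smooth $D$.) Integration gives
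$$\|\Delta(c,b)-\Delta(c',b')\|_{\psi_2}\le\frac{C\,\|(c,b)-(c',b')\|}{\eta\sqrt n}.$$

*Conclusion.* Take $\theta=c_0\eta^2\sqrt p$. By (2), the net has at most $\exp((\kappa^6/4+o(1))K)$ points. By the second property and Lemma 4, with probability $1-o(1)$ we have $\Delta>\eta p^2$ at all of them.

The entropy integral of a $\theta$-ball in $T$ is at most $C\theta\sqrt{(m+1)\log(C/\theta)}\le C\theta\sqrt K$. By Dudley's tail bound [18, Theorem 8.1.6], with probability at least $1-2e^{-K}$ the oscillation of $\Delta$ on this ball is at most
$$\frac{C\theta\sqrt K}{\eta\sqrt n}=Cc_0\,\eta p^2 .$$
Choose $c_0<1/C$ and take a union bound over the net. $\square$

### 2.4 Nonconvexity above the threshold

We now construct a tilted law that realizes the optimal value $d=1/4$ in Lemma 4. Let $\xi$ be a standard Gaussian vector independent of the GOE matrix $B$, with coordinates $\xi_k$ in an eigenbasis of $B$. Put
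$$w_k=\frac{\lambda_1-\lambda_k}{p^2},\qquad S=\sum_{k\ge2}\frac{\xi_k^2}{w_k^2},\qquad\beta=1+\frac p2 .$$
For $0<t\le1/2$ define
$$W=\int\exp\Big(\frac{n\beta}2e^TBe-\frac{n\beta^2}4\Big)de,$$
$$\ell_1=\frac1t\exp\Big(-\frac{(t^{-2}-1)\xi_1^2}2\Big),\qquad \ell_2=\exp\Big(-\frac{3S}2\Big)\prod_{k\ge2}\Big(1+\frac3{w_k^2}\Big)^{1/2},$$
where $de$ is the uniform probability on the unit sphere.

The product $W\ell_1\ell_2$ is the density of a probability law $\mathbb Q$ with respect to $\mathbb P$. Under $\mathbb Q$ we have $B=B_0+\beta ee^T$, with $B_0$ a GOE matrix and $e$ an independent uniform unit vector. Given $B$, the vector $\xi$ is $N(0,I-P)$, where $P$ has the eigenvectors of $B$ and the eigenvalues
$$P_1=1-t^2,\qquad P_k=\frac3{3+w_k^2}\quad(k\ge2).$$

**Lemma 5.** *Fix $\eta>0$. With $\mathbb Q$-probability $1-o(1)$, not depending on $t$,*
$$2\le\lambda_1\le2+p^2,\qquad w_2\ge\tfrac18,\qquad S\le(1+\eta)K/2,\tag{8}$$
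$$W\ell_2\le\exp\big((\tfrac14+\eta)K\big).\tag{9}$$

*Proof.* All limits below are in probability. Fix $d>0$, and let $\mu=2+dp^2$ and $G_0=(\mu I-B_0)^{-1}$. By Lemma 2(c), $\lambda_2(B)\le\lambda_1(B_0)\le2+o(p^2)$.

Given $B_0$, the variance of $e^TG_0e$ is at most $2n^{-2}\operatorname{tr}G_0^2=O(p^2/K)$. So Lemma 2(d) gives
$$\frac{\det(\mu I-B)}{\det(\mu I-B_0)}=1-\beta e^TG_0e=\Big(\sqrt d-\frac12+o(1)\Big)p .\tag{10}$$
The sign change at $d=1/4$ shows that $\lambda_1(B)=2+(\frac14+o(1))p^2$. This proves the first two parts of (8).

Let $u_k$ refer to $B_0$. By interlacing,
$$\tfrac14+u_{k-1}-o(1)\le w_k\le\tfrac14+u_k+o(1)$$
uniformly in $k\ge2$. Lemma 2(b), and (3) with $d=1/4$ and $\tau^2=3$, now give
$$\frac1K\sum_{k\ge2}\frac1{3+w_k^2}\to\frac12,\qquad \frac1{2K}\sum_{k\ge2}\log\Big(1+\frac3{w_k^2}\Big)\to\frac34+\frac16 .$$
Given $B$, the variable $S$ has mean $\sum_{k\ge2}(3+w_k^2)^{-1}$ and variance $O(K)$. Hence $S/K\to1/2$ and $K^{-1}\log\ell_2\to1/6$.

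It remains to show that $\log W\le(\frac1{12}+o(1))K$. Take $1/4<d<1$, so that $\mu I-B\succ0$ with probability $1-o(1)$. The function $\exp(-n\beta x^T(\mu I-B)x/2)$ decreases along rays. Its integral over $\mathbb R^n$ is therefore at least its average on the unit sphere times the volume of the unit ball. That volume is $(2\pi\mathrm e/n)^{n/2}n^{-O(1)}$. With (10) and Lemma 2(d), this gives $\log W\le nR(\gamma)+o(K)$, where
$$R(\gamma)=\frac{\beta(\gamma+\gamma^{-1})}2-\frac{\beta^2}4-\frac12-\frac12\log(\beta\gamma)-\frac1{4\gamma^2}.$$
We have
$$R(\beta)=\tfrac14(\beta^2-\beta^{-2})-\log\beta=p^3/12+O(p^4).$$
Also $R'(x)=\frac12(1-x^{-2})(\beta-x^{-1})=O(p^2)$ on $[\beta,\gamma]$, and $\gamma-\beta=(\sqrt d-\frac12+o(1))p$. Letting $d\downarrow1/4$ finishes the proof. $\square$

**Theorem 3.** *Let $A_1,\dots,A_m$ be GOE matrices and $a_1,\dots,a_m$ be $N(0,I/n)$ vectors, all independent, with $m\to\infty$ and $m/n\to0$. Fix $0<\delta<1$. With probability tending to $1$, the set $F_m(\epsilon)$ is*

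- *convex for every $\epsilon\le(1-\delta)\epsilon_{n,m}$, and*
- *nonconvex for every $\epsilon\ge(1+\delta)\epsilon_{n,m}$.*

*Proof.* Since $m/n\to0$, we have $\nu\to1$ in probability [18, Theorem 4.6.1]. So the first assertion follows from Theorem 2.

For the second, choose $\kappa>1$ and small $\eta,\alpha>0$ with
$$\kappa\sqrt{1+\eta}<1+\delta,\qquad (1-\alpha)\kappa^6/4>\tfrac14+\eta.\tag{11}$$
Let $\mathcal L(\xi,B)$ equal $W\ell_1\ell_2$ when (8), (9) and $|\xi_1|\le\sqrt t$ all hold, and $0$ otherwise. Put
$$Z_t=\int\mathcal L\big(\sqrt n\,Jc,\,A(c)\big)\,dc,$$
where $dc$ is the uniform probability on the unit sphere of $\mathbb R^m$. Under $\mathbb Q$ we have $\xi_1\sim N(0,t^2)$. So Lemma 5 gives $\lim_{t\to0}\mathbb EZ_t=1-o(1)$. We show that $\mathbb EZ_t^2\le1+o(1)$ uniformly in $t$.

Take unit vectors $c,c'$ with $\rho=c^Tc'\in(-1,1)$, and mark the quantities belonging to $c'$ with a prime. Given $(\xi,B,B')$, the coordinate $\xi_1'$ is Gaussian with variance $1-\rho^2$. The Lebesgue integral of $\ell_1$ is $\sqrt{2\pi/(1-t^2)}$. Therefore
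$$\mathbb E[\ell_1'\mid\xi,B,B']\le2(1-\rho^2)^{-1/2}.\tag{12}$$
For independent uniform $c,c'$, the overlap $\rho$ has density $C_m(1-\rho^2)^{(m-3)/2}$, where
$$C_m=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m-1)/2)}\sim\sqrt{\frac m{2\pi}}.$$

*Close pairs: $1-\rho^2<p^{1-\alpha}$.* By (9), (12) and $\mathbb E\mathcal L\le1$,
$$\mathbb E[\mathcal L\mathcal L']\le2\exp\big((\tfrac14+\eta)K\big)(1-\rho^2)^{-1/2}.$$
These pairs contribute at most $4C_m\exp((\frac14+\eta)K)\,p^{(1-\alpha)(m-4)/2}$ to $\mathbb EZ_t^2$. This tends to $0$ by (2) and (11).

*Distant pairs: $1-\rho^2\ge p^{1-\alpha}$.* Let $\mathcal B$ be the negligible event of Lemma 3. It depends only on $(B,B')$. By (9), (12) and $\mathbb E[\ell_1\mid B,B']=1$,
$$\mathbb E[\mathcal L\mathcal L'1_{\mathcal B}]\le2\exp\big((\tfrac12+2\eta)K\big)\,\mathbb P(\mathcal B)\,(1-\rho^2)^{-1/2}=o(1)(1-\rho^2)^{-1/2}.$$

Next, $\ell_1\ell_2=\det(I-P)^{-1/2}\exp(-\frac12\xi^TP(I-P)^{-1}\xi)$. A Gaussian integral gives
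$$\mathbb E[\ell_1\ell_2\ell_1'\ell_2'\mid B,B']=\det\begin{pmatrix}I&\rho P\\\rho P'&I\end{pmatrix}^{-1/2}=\det(I-\rho^2PP')^{-1/2}\le(1-\rho^2)^{-\operatorname{tr}(PP')/2}.$$
The inequality holds because each eigenvalue $x$ of $PP'$ lies in $[0,1]$, where $1-\rho^2x\ge(1-\rho^2)^x$.

If $2\le\lambda_1\le2+p^2$, then $|u_k-w_k|\le1$, and so $1+u_k^2\le2(3+w_k^2)$. This means $P\preceq6Y$. Hence, when both top eigenvalues lie in this interval and $\mathcal B$ fails,
$$\tfrac12\operatorname{tr}(PP')\le q:=18Kp^{\alpha/4}.$$
By (2), $q=o(m)$.

The remaining factor is the usual second moment of the spiked model (cf. [13]). The even moments of $\sqrt n\,e^Te'$ are at most those of a standard Gaussian. Since $\beta^2-1=o(1-|\rho|)$,
$$\mathbb E[WW']=\iint\exp\Big(\frac{n\beta^2\rho}2(e^Te')^2\Big)de\,de'\le(1-\beta^2|\rho|)^{-1/2}=\frac{1+o(1)}{\sqrt{1-|\rho|}}.$$
Combining these bounds,
$$\mathbb E[\mathcal L\mathcal L']\le(1+o(1))(1+|\rho|)(1-\rho^2)^{-q-1/2}.$$
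Put $m'=m-2q-1\sim m$. Under the overlap density with parameter $m'$, the mean of $|\rho|$ tends to $0$. So distant pairs contribute at most $(1+o(1))C_m/C_{m'}=1+o(1)$.

*Conclusion.* By the Cauchy–Schwarz inequality, $\liminf_{t\to0}\mathbb P(Z_t>0)\ge1-o(1)$. For fixed $n$, consider the set of unit vectors $c$ that satisfy (8) and $|\xi_1|\le\sqrt t$. It is compact, because $S$ and $|\xi_1|$ are continuous where $w_2\ge1/8$. It shrinks as $t\downarrow0$, and it is nonempty when $Z_t>0$.

Thus, with probability $1-o(1)$, some unit $c$ satisfies (8) and $\xi_1=0$. For this $c$, the vector $x_0=(\lambda_1I-A(c))^+Jc$ solves $(\lambda_1I-A(c))x_0=Jc$, and
$$\|x_0\|^2=\frac S{np^4}\le(1+\eta)s<(1+\delta)^2\epsilon_{n,m}^2 .$$
Lemma 1(ii) completes the proof. $\square$

**Remark 1.** The theorems hold along every admissible sequence $(n,m)$. Equivalently, for each $\delta$ there is $M$ such that their conclusions hold with probability at least $1-\delta$ whenever $M\le m\le n/M$. This includes large fixed $m$.

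## 3 Discussion

We first compare the threshold with the earlier explicit radii. Since $L_f\ge\|A_1\|\to2$, Theorem 1 gives at most $(\frac14+o(1))\nu$. The same therefore holds for every upper bound on $L_f$ in [20]. It also holds for the estimate $\min_c\|Jc\|/(2\|A(c)\|)$ of [9], as one sees by taking $c$ to be a least singular vector of $J$.

The closed-form constant $L_{\rm new}=\lambda_{\max}(\sum_iA_i^2)^{1/2}$ of [20] is at least $(1-o(1))\sqrt m$, by taking the trace. In the setting of Theorem 3, the radii are asymptotically as follows.

| Method | Radius |
|---|---|
| Theorem 1 with $L_{\rm new}$ | at most $1/(2\sqrt m)$ |
| Theorem 1 with the exact $L_f$ | at most $1/4$ |
| True threshold | $\big(3n/(16\,m\log(n/m))\big)^{1/6}$ |

So even an exact computation of $L_f$, which was posed as a problem in [20], would miss the true radius by an unbounded factor.

**Remark 2.** In the Gaussian model, the condition $m=o(n)$ is necessary for the radius to diverge. Coordinate projections preserve convexity. If $m/n$ is bounded below, apply Remark 1 to the first $\lfloor n/M\rfloor$ coordinates, with $M$ large. This shows that the supremum of the convex radii is bounded in probability.

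The threshold also has a meaning in optimization. Consider the semidefinite relaxation
$$\widehat F_m(\epsilon)=\Big\{\big(\tfrac12\operatorname{tr}(A_iX)+a_i^Tx\big)_{i=1}^m:\ X\succeq xx^T,\ \operatorname{tr}X\le\epsilon^2\Big\}.$$

**Corollary 1.** *In the setting of Theorem 2, with probability tending to $1$,*
$$\inf_{\|x\|\le\epsilon}\varphi(f(x))=\inf_{y\in\widehat F_m(\epsilon)}\varphi(y)$$
*simultaneously for all $\epsilon\le(1-\delta)\nu\epsilon_{n,m}$ and all $\varphi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$.*

*In the setting of Theorem 3, with probability tending to $1$, for each $\epsilon\ge(1+\delta)\epsilon_{n,m}$ there is $y$ such that the system $f(x)=y$, $\|x\|\le\epsilon$ is infeasible while its relaxation is feasible.*

*Proof.* Let $(x,X)$ be feasible, and let $\mu$ be the multiplier in (1) for $r=\epsilon^2$. Then
$$2a^Tx+\operatorname{tr}(BX)\le h(\epsilon^2)+\mu(\|x\|^2-\epsilon^2)+\mu\operatorname{tr}(X-xx^T)\le h(\epsilon^2).$$
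This is the familiar exactness of the trust-region relaxation. Applied to $(a,B)=(Jc,A(c))$, it shows that the compact convex set $\widehat F_m(\epsilon)\supseteq F_m(\epsilon)$ has the same support function as $F_m(\epsilon)$. Hence $\widehat F_m(\epsilon)=\operatorname{conv}F_m(\epsilon)$, and Theorems 2 and 3 apply. $\square$

## 4 Conclusions

For Gaussian quadratic transformations with $1\ll m\ll n$, we have determined the radius of convexity up to a factor $1+o(1)$. It exceeds Polyak's radius by an unbounded factor. It is also the radius at which the semidefinite relaxation stops being exact for all objectives and constraints expressed through $f$.

Two questions are not settled here. The first is the exact constant when $m$ is bounded or proportional to $n$. For fixed $m\ge2$ we conjecture the same formula with the factor $m$ replaced by $m-1$. The second is whether the radius $\nu\epsilon_{n,m}$ of Theorem 2 is sharp for every deterministic $J$ of bounded condition number. We have proved sharpness only for Gaussian $J$.
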